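# Symmetrisation Does Not Restore Acceleration for Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For affine subspaces, a forward sweep of projections followed by a backward sweep has a self-adjoint linear part. Extrapolation then cuts the cost per digit from $\kappa^2$ sweeps to $\kappa$, where $\kappa$ is the constant of linear regularity. We prove that this is impossible for three or more convex sets. Every deterministic scheme built on the symmetric sweep over $n$ sets needs $\Omega(\kappa^{2/(1+\alpha_n)})$ sweeps per digit in the worst case, where $\alpha_n<1$ is explicit and $\alpha_n\sim\sqrt2/n$. The exponent thus approaches that of the unaccelerated method, and the order $1/n$ of the difference is sharp. For $n\ge8$, the ordinary cyclic sweep admits a strictly better exponent, so symmetrisation is harmful.

**Keywords:** cyclic projections; acceleration schemes; symmetric sweeps; lower bounds

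## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $M_1,\dots,M_n\subseteq\mathcal H$ are closed convex sets with $M:=\bigcap_{i=1}^nM_i\ne\emptyset$. We call the sets *$\kappa$-regular* if
$$d(x,M)\le\kappa\,r(x)\quad\forall x\in\mathcal H,\qquad\text{where }r(x):=\max_i d(x,M_i).$$
Two standard ways of approaching $M$ are to iterate the *cyclic sweep* or the *symmetric sweep*,
$$Q:=P_{M_n}\cdots P_{M_1},\qquad S:=P_{M_1}\cdots P_{M_{n-1}}P_{M_n}P_{M_{n-1}}\cdots P_{M_1}.$$
For fixed $n$, either iteration halves the distance to $M$ within $O(\kappa^2)$ sweeps.

Gearhart & Koshy [7] sought to improve on this, for linear subspaces, by a line search after each sweep. Bauschke, Deutsch, Hundal & Park [3] showed that the line search can slow $Q$ down but, suitably initialised, never slows $S$ down. Tam [15] expressed the step size through the lengths of the individual projection steps. This carried the theory over to affine subspaces and gave a safe step size for convex sets (see also [5]). Rieger [14] added memory. All of these methods fit the following definition, as do momentum, Halpern and Anderson schemes.

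**Definition 1.1.** A *sweep* is a product $T=P_{C_p}\cdots P_{C_1}$, where $C_1,\dots,C_p$ lists $M_1,\dots,M_n$ in a prescribed order, with repetitions allowed and no set omitted. Write $T_i:=P_{C_i}\cdots P_{C_1}$ and $T_0:=I$. An *acceleration scheme for $T$* is any deterministic rule, possibly depending on $\kappa$, which produces $x_{k+1}\in\mathcal H$ from
$$x_j,\qquad T(x_j),\qquad \|T_{i-1}(x_j)-T_i(x_j)\|\qquad(0\le j\le k,\ 1\le i\le p).$$

In the affine case, the symmetric sweep can be accelerated by a full square root. This is well known (see [4] and [8, Theorem 14]).

**Theorem 1.2 (Affine subspaces).** *There is an acceleration scheme for $S$ such that, for all $\kappa$-regular closed affine subspaces,*
$$\|x_k-P_M(x_0)\|\le2\exp\Big(-\frac{k}{\kappa\sqrt n}\Big)\|x_0-P_M(x_0)\|\quad\forall k\in\mathbb N.$$

Tam [15] treats both the symmetric sweep and the passage to nonlinear operators, which raises the question of whether the two can be combined. The closest positive results we know concern block minimisation with at most two nonsmooth blocks [6, 10]. Known negative results do not settle the question. The theorem of [1] concerns the limit cycles of inconsistent problems, and the lower bounds of [13] concern arbitrary nonexpansive maps. By Theorem 1.2, affine examples cannot settle it either.

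In this work, we show that the answer is negative for every $n\ge3$. Define
$$\alpha_3=\alpha_4:=\frac2\pi\arctan(5-\sqrt2)<\frac56,\qquad \alpha_n:=\frac2\pi\arcsin\Big(\sqrt2\,\sin\frac{\pi}{2n-4}\Big)\quad(n\ge5).$$
Thus $\alpha_5=1/2$ and $n\alpha_n\to\sqrt2$.

**Theorem 1.3 (Convex sets).** *Let $n\ge3$ and let $\mathcal H$ be infinite dimensional. There are constants $C,\kappa_0$, depending only on $n$, with the following property. For every $\kappa\ge\kappa_0$, every acceleration scheme for $S$ and every $x_0\in\mathcal H$, there are $\kappa$-regular closed convex sets $M_1,\dots,M_n$ with $M=\{x^*\}$ and $x^*\ne x_0$ such that*
$$\|x_k-x^*\|\ge\exp\big(-Ck\,\kappa^{-2/(1+\alpha_n)}\big)\|x_0-x^*\|\quad\forall k\in\mathbb N.$$

To measure this lower bound against what is achievable, we also give a self-contained proof of an upper bound which uses no symmetry.

**Theorem 1.4.** *For every sweep with $p\ge2$ factors, there is an acceleration scheme which, for all $\kappa$-regular closed convex sets, halves the distance to $M$ within $\lceil(64p\kappa^2)^{p/(p+2)}\rceil$ sweeps.*

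**Corollary 1.5.** *The best worst-case exponent of $\kappa$ for the symmetric sweep over $n$ convex sets lies between $2-(2\sqrt2+o(1))/n$ and $2-(2+o(1))/n$. For each $n\ge8$, it is strictly larger than the best exponent for the cyclic sweep.*

These statements concern schemes which use the sweep as their building block. With free access to the individual projectors, $O(\kappa)$ is attained by a restarted Nesterov method for $\sum_id(\cdot,M_i)^2$ [11].

Section 2 records three elementary inequalities. Section 3 recalls the affine argument and identifies the step which fails for convex sets. Section 4 proves Theorem 1.3, Section 5 proves Theorem 1.4, and Section 6 compares the exponents.

## 2. Preliminaries

For a nonempty closed convex set $C$, we have $y=P_C(x)$ if and only if
$$y\in C\quad\text{and}\quad\langle x-y,c-y\rangle\le0\quad\forall c\in C.\tag{1}$$
Equality holds when $C$ is affine, and $P_C$ is always nonexpansive [2]. For a sweep $T$ with $p$ factors, put
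$$\rho(x):=\sum_{i=1}^p\|T_{i-1}(x)-T_i(x)\|^2.$$
Part (a) below is the inequality behind the step sizes of [5] and [15, Section 5].

**Proposition 2.1.** *Let $x\in\mathcal H$ and $z\in M$. Then:*

(a) $2\langle x-T(x),x-z\rangle\ge\rho(x)+\|x-T(x)\|^2$;

(b) $r(x)^2\le p\,\rho(x)$;

(c) $\|T_i(x)-x\|\le i\,r(x)$ *for* $0\le i\le p$.

*Proof.* Let $u_i:=T_{i-1}(x)-T_i(x)$. By (1), $\langle u_i,x-z\rangle\ge\langle u_i,u_1+\dots+u_i\rangle$. Summing over $i$ gives (a). Part (b) follows from $d(x,C_i)\le\sum_j\|u_j\|$. Part (c) follows by induction from
$$\|T_i(x)-x\|\le\|T_i(x)-P_{C_i}(x)\|+r(x)\le\|T_{i-1}(x)-x\|+r(x).\qquad\square$$

We also use the *Schur test*: a matrix whose absolute row sums and absolute column sums are at most $c$ has norm at most $c$ on $\ell^2$.

## 3. Symmetric Sweeps for Affine Subspaces

Let the sets be affine, let $T=S$, and translate so that $P_M(x_0)=0$. Since $C_i=C_{2n-i}$, the equality case of (1) gives
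$$\langle T_{i-1}(x)-T_i(x),\,T_{2n-i}(x')\rangle=0\quad\forall x,x'\in\mathcal H.\tag{2}$$
Using (2) twice, the second time with $x$ and $x'$ exchanged, we obtain
$$\langle T_{i-1}(x),T_{2n-i}(x')\rangle=\langle T_i(x),T_{2n-i-1}(x')\rangle.$$
Chaining these identities yields $\langle x,S(x')\rangle=\langle S(x),x'\rangle$. In fact $S=Q^*Q$.

*Proof of Theorem 1.2.* The operator $I-S$ is self-adjoint and leaves $M^\perp$ invariant. By Proposition 2.1(a) and (b), its spectrum on $M^\perp$ lies in $[1/(4n\kappa^2),1]$. The Chebyshev semi-iteration for this interval has the stated error bound. $\square$

For convex sets, only a one-sided version of (2) survives, and the forward and backward passes can meet a set in different faces. The difficulty in exploiting this is that a scheme may evaluate $S$ anywhere, so the passes must be kept apart for all inputs at once. We achieve this by taking $M_1$ to be a simplex on which the relevant bilinear forms have a fixed sign.

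## 4. Symmetric Sweeps for Convex Sets

We first reduce the lower bound to a finite problem about polygons in the complex plane. Think of $a=1,\dots,L$ as the intermediate steps of a sweep. The set $I_a\subseteq\{1,\dots,L\}$, which always contains $a$, lists the steps whose endpoints must belong to the set used at step $a$.

**Definition 4.1.** Let $\varphi\in(0,\pi/2)$. A *template of angle $\varphi$* for $(I_a)_{a=1}^L$ consists of complex numbers $\eta_1,\dots,\eta_L$, not all zero, real numbers $g_1,\dots,g_L$, and linearly independent Euclidean vectors $f_1,\dots,f_L$. With $\eta_0=g_0=0$, $f_0=0$ and
$$\sigma_{ab}:=(g_a-g_{a-1})g_b,\qquad\tau_{ab}:=(\eta_a-\eta_{a-1})\overline{\eta_b},$$
we require the following.

- **(T1)** $\operatorname{Re}\big(e^{\mathrm i\varphi}\sum_{a=1}^L(\sigma_{aa}+\tau_{aa})\big)=0$.
- **(T2)** $\operatorname{Re}\big((\sigma_{aa}+\tau_{aa}-\tau_{ab})\,te^{\mathrm i\theta}\big)\le\sigma_{ab}$ for all $b\in I_a$, $t\in[0,1]$ and $|\theta|\le\varphi$.
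- **(T3)** $\langle f_a-f_{a-1},f_b-f_a\rangle\ge0$ for all $b\in I_a$.

A template will be combined with the following kernel.

**Lemma 4.2.** *Let $\alpha\in(0,1)$, $\varphi=\pi\alpha/2$ and $q\in[1/e,1)$. Put $\psi(0):=5$ and $\psi(\pm l):=e^{\pm\mathrm i\varphi}l^{-\alpha}$ for $l\ge1$. Then*
$$K_{kj}:=q^{|j-k|}\psi(j-k)\qquad(j,k\ge0)$$
*is Hermitian positive semidefinite. Moreover, the matrix $(K_{kj}-q^{-1}K_{k,j-1})_{k\ge0,\,j\ge1}$ has absolute row and column sums at most $33$.*

*Proof.* The function
$$(1-\mathrm il)^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty e^{\mathrm ilt}t^{\alpha-1}e^{-t}\,dt$$
is positive definite in $l$. For $l\neq0$, it differs from $\psi(l)=(-\mathrm il)^{-\alpha}$ by at most $\alpha|l|^{-1-\alpha}$. These differences sum to at most $2(1+\alpha)\le4=\psi(0)-1$. Hence $(\psi(j-k))$ is a positive semidefinite matrix plus a diagonally dominant Hermitian matrix with positive diagonal. Since $(q^{|j-k|})$ is positive semidefinite, so is the entrywise product $K$.

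With $l=j-k$, we have
$$|K_{kj}-q^{-1}K_{k,j-1}|\le|\psi(l)-\psi(l-1)|+5(q^{-2}-1)q^l\mathbf 1_{l\ge1}.$$
The sum over $l\in\mathbb Z$ is at most $14+5(1+e)<33$. $\square$

The next proposition is the core of the argument. Its last step is the resisting oracle of Nemirovsky & Yudin [12]. Specifying convex sets through a Gram matrix follows the interpolation approach of [16].

**Proposition 4.3.** *Let $\mathcal H$ be infinite dimensional, and suppose $(I_a)_{a=1}^L$ has a template of angle $\varphi=\pi\alpha/2$. There is a constant $\kappa_0$, depending only on the template, with the following property. For every integer $N\ge1$, every $x_0$ and every acceleration scheme for*
$$T=P_{D_0}P_{D_L}\cdots P_{D_1}P_{D_0},$$
*there are closed convex sets $D_0,\dots,D_L$ such that:*

(a) *$D_a\subseteq D_b$ whenever $a,b\ge1$ and $I_a\subseteq I_b$;*

(b) *the sets are $\kappa_0N^{(1+\alpha)/2}$-regular and meet in a single point $x^*\ne x_0$;*

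(c) *$\|x_k-x^*\|\ge e^{-k/N}\|x_0-x^*\|$ for all $k$.*

*Proof.* We may assume $x_0=0$. Put $q:=e^{-1/N}$ and take $K$ from Lemma 4.2. Fix mutually orthogonal, closed, infinite dimensional subspaces $E,F\subseteq\mathcal H$ and a unit vector $e_*\in F$. Let $e_1,e_2,\dots$ be an orthonormal sequence in $E$, to be chosen in Step 5.

*Step 1: the first set.* Define
$$x^*:=\sum_{j\ge1}q^je_j,\qquad D_0:=\Big\{\sum_{j\ge1}\xi_jq^je_j:\ 1\ge\xi_1\ge\xi_2\ge\dots\ge0\Big\}.$$
For $k\ge0$, put $z_k:=-\sum_{j>k}q^{j-k}e_j$. Let $\Delta$ be the set of nonnegative sequences $\mu=(\mu_k)_{k\ge0}$ with $\sum_kq^{-k}\mu_k\le1$. The point
$$y_0(\mu):=x^*+\sum_k\mu_kz_k$$
has $\xi_j=1-\sum_{k<j}q^{-k}\mu_k$, so $y_0$ is a bijection from $\Delta$ onto $D_0$. If $y_0(\mu)\in\operatorname{span}\{e_1,\dots,e_k\}$, then $\mu_l=0$ for all $l>k$.

For $\mu,\nu\in\Delta$, write $K(\mu,\nu):=\sum_{k,j}\mu_k\nu_jK_{kj}$ and $s(\mu):=K(\mu,\mu)^{1/2}$. Every entry of $K$ has argument in $[-\varphi,\varphi]$. Together with the Cauchy–Schwarz inequality, this gives
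$$K(\mu,\nu)=s(\mu)s(\nu)\,te^{\mathrm i\theta}\quad\text{for some }t\in[0,1],\ |\theta|\le\varphi.\tag{3}$$

*Step 2: displacement vectors.* For $1\le a\le L$ and $j,k\ge0$, define
$$B^a_{kj}:=\operatorname{Re}\big((\sigma_{aa}+\tau_{aa})K_{kj}\big)+\langle f_a-f_{a-1},f_a\rangle\delta_{kj},$$
$$v_{ak}:=-\sum_{b=1}^a\sum_{j\ge1}\big(B^b_{kj}-q^{-1}B^b_{k,j-1}\big)e_j,\qquad v_{0k}:=0.$$
A telescoping sum gives $\langle v_{ak}-v_{a-1,k},z_j\rangle=-B^a_{kj}$. By (T1), $\sum_aB^a_{kj}=0$ whenever $j>k$. Hence
$$v_{Lk}\in\operatorname{span}\{e_1,\dots,e_{k+1}\}.\tag{4}$$

Let $V$ be the Gram matrix of $(v_{ak})_{1\le a\le L,\,k\ge0}$. By Lemma 4.2 and the Schur test, $V\preceq\Lambda I$ for some $\Lambda>0$ depending only on the template. Next consider
$$W_{ak,bj}:=\operatorname{Re}(\eta_a\overline{\eta_b}K_{kj})+\langle f_a,f_b\rangle\delta_{kj}.$$
The first term is the real part of a Kronecker product of positive semidefinite matrices. Thus $W\succeq\lambda I$, where $\lambda>0$ is the least eigenvalue of the Gram matrix of $f_1,\dots,f_L$.

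Put $\varepsilon:=\lambda/\Lambda$. Then $\varepsilon W-\varepsilon^2V$ is positive semidefinite, so it is the Gram matrix of some vectors $v'_{ak}\in F\cap e_*^\perp$. We fix these independently of the choice of $(e_j)$, as we may because $V$ does not depend on that choice. Set $w_{ak}:=\varepsilon v_{ak}+v'_{ak}$ and $w_{0k}:=0$. These vectors are bounded and satisfy
$$\langle w_{ak},w_{bj}\rangle=\varepsilon W_{ak,bj},\qquad\langle w_{ak}-w_{a-1,k},z_j\rangle=-\varepsilon B^a_{kj}.\tag{5}$$

*Step 3: the remaining sets.* For $1\le a\le L$, define
$$y_a(\mu):=y_0(\mu)+\sum_k\mu_kw_{ak}+\sqrt\varepsilon\,g_a\,s(\mu)e_*,$$
$$D_a:=\overline{\operatorname{conv}}\{y_b(\nu):b\in I_a,\ \nu\in\Delta\}.$$
Then (a) holds, and $x^*=y_a(0)$ belongs to every set. By (5),
$$\begin{aligned}\varepsilon^{-1}\langle y_a(\mu)-y_{a-1}(\mu),\,y_b(\nu)-x^*\rangle={}&\sigma_{ab}\,s(\mu)s(\nu)-\operatorname{Re}\big((\sigma_{aa}+\tau_{aa}-\tau_{ab})K(\mu,\nu)\big)\\&+\langle f_a-f_{a-1},f_b-f_a\rangle\sum_k\mu_k\nu_k.\end{aligned}$$
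For $b\in I_a$, the right-hand side is nonnegative by (3), (T2) and (T3). It vanishes when $b=a$ and $\nu=\mu$. Therefore $\langle y_{a-1}(\mu)-y_a(\mu),y-y_a(\mu)\rangle\le0$ for all $y\in D_a$, and (1) gives
$$P_{D_a}\big(y_{a-1}(\mu)\big)=y_a(\mu)\quad\forall\mu\in\Delta.\tag{6}$$

*Step 4: regularity.* Let $x\in\mathcal H$ and write $P_{D_0}(x)=y_0(\mu)$. Choose $a$ with $\eta_a\neq0$. By (5), (6) and Proposition 2.1(c),
$$\sqrt\varepsilon\,|\eta_a|\,s(\mu)\le\|y_a(\mu)-y_0(\mu)\|\le(L+2)\,r(x).\tag{7}$$
Split the indices into consecutive blocks of length $N$, and let $m_i$ be the sum of $\mu_k$ over the $i$th block. All entries of $\operatorname{Re}K$ are nonnegative, and those within a block are at least $e^{-1}N^{-\alpha}\cos\varphi$. Hence
$$s(\mu)^2\ge e^{-1}N^{-\alpha}\cos\varphi\sum_im_i^2.$$
On the other hand,
$$\|y_0(\mu)-x^*\|^2=\frac{q^2}{1-q^2}\sum_{k,j}\mu_k\mu_jq^{|k-j|}\le\frac N2\sum_{i,i'}m_im_{i'}e^{1-|i-i'|}\le3N\sum_im_i^2.$$
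Combining these two bounds with (7) and $\|x-y_0(\mu)\|\le r(x)$ yields
$$\|x-x^*\|\le\kappa_0N^{(1+\alpha)/2}r(x),$$
with $\kappa_0$ depending only on the template. This proves (b).

*Step 5: choice of $(e_j)$.* We claim that if $x\perp e_j$ for all $j>k$, then $T(x)$ and all step lengths are determined by $x$ and $e_1,\dots,e_{k+1}$.

Setting the coordinates beyond the $k$th to zero maps $D_0$ into itself and does not increase the distance to $x$. Thus $P_{D_0}(x)=y_0(\mu)$ is the projection of $x$ onto $D_0\cap\operatorname{span}\{e_1,\dots,e_k\}$. This determines $\mu$ and the first step length, and $\mu_l=0$ for $l>k$.

By (5) and (6), the next $L$ step lengths depend only on $\mu$. By (4), the point $y_L(\mu)$ lies in $\operatorname{span}\{e_1,\dots,e_{k+1}\}\oplus F$ and is determined by $\mu$ and $e_1,\dots,e_{k+1}$. The truncation argument, applied to $y_L(\mu)$, then determines the last projection and its step length. This proves the claim.

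Now proceed recursively. Given $x_0,\dots,x_k$ and $e_1,\dots,e_k$, choose a unit vector $e_{k+1}\in E$ orthogonal to all of them. All later vectors $e_j$ will also be orthogonal to $x_k$. The claim therefore determines the information returned at $x_k$, and the scheme determines $x_{k+1}$. For the resulting sets, $(x_k)$ is the sequence generated by the scheme, and
$$\|x_k-x^*\|^2\ge\sum_{j>k}q^{2j}=q^{2k}\|x^*\|^2.$$
This is (c). $\square$

It remains to find templates. The first is a polygon built from sheared trapezoids. Each step leans towards the point at which the opposite pass visits the same set.

**Lemma 4.4.** *Let $m\ge4$, $L=2m-1$ and $I_a=\{a,2m-a\}$. There is a template with $g=0$ whose angle satisfies*
$$\sin\varphi=\sqrt2\,\sin\frac{\pi}{2m-2}.$$

*Proof.* Take the $m$ numbers $\sin(j\pi/(m-1))$, $0\le j\le m-1$, and repeat a largest one in place. This gives a unimodal sequence $h_0,\dots,h_m$ with $h_0=h_m=0$. The numbers $l_i:=\min\{h_{i-1},h_i\}$, $1\le i\le m$, are the original $m$ numbers. These form a Dirichlet eigenvector of the second difference operator, so
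$$\sum_{i=1}^m(h_i-h_{i-1})^2=4\sin^2\frac{\pi}{2m-2}\sum_{i=1}^ml_i^2=2\sin^2\varphi\sum_{i=1}^ml_i^2.\tag{8}$$

Let $\omega:=\sin\varphi-\mathrm i\cos\varphi$. For $1\le i\le m$, put
$$u_i:=\omega l_i\sin\varphi+(h_{i-1}-l_i),\qquad u_i':=\omega l_i\sin\varphi+(h_i-l_i).$$
For $0\le i\le m$, define
$$\eta_i:=u_1+\dots+u_i,\qquad\eta_{2m-i}:=u'_1+\dots+u'_i=\eta_i+h_i.$$
The two definitions agree at $i=m$, and $\eta_{2m}=0$.

*Verification of (T1).* The polygon $\eta_0,\dots,\eta_{2m}$ is closed. Hence the real part of $Z:=\sum_a\tau_{aa}$ is half the sum of its squared side lengths, and the imaginary part is twice its signed area. The polygon runs anticlockwise around a stack of trapezoids. The $i$th has horizontal sides $h_{i-1},h_i$ and height $l_i\sin\varphi\cos\varphi$. With $d_i:=|h_i-h_{i-1}|$, we obtain
$$\operatorname{Re}Z=\sum_i\Big((l_i^2+l_id_i)\sin^2\varphi+\tfrac12d_i^2\Big),\qquad\operatorname{Im}Z=\sin\varphi\cos\varphi\sum_il_i(2l_i+d_i).$$
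Thus $\operatorname{Re}(e^{\mathrm i\varphi}Z)=\cos\varphi\sum_i(\tfrac12d_i^2-l_i^2\sin^2\varphi)$, which vanishes by (8).

*Verification of (T2).* The case $b=a$ is trivial. For $1\le i<m$, we have
$$\tau_{ab}-\tau_{aa}=\begin{cases}h_iu_i&\text{if }(a,b)=(i,2m-i),\\ h_iu'_{i+1}&\text{if }(a,b)=(2m-i,i).\end{cases}$$
Each of these is zero or has argument in $[\varphi-\pi/2,0]$. Its product with $te^{\mathrm i\theta}$ therefore has nonnegative real part when $|\theta|\le\varphi$.

*Verification of (T3).* Let $t_a:=a$ for $a<m$ and $t_a:=2m+1-a$ for $a\ge m$. Let $f_a\in\mathbb R\times\mathbb R^L$ have first component $t_a$ and second component the $a$th standard basis vector. If $b=2m-a\ne a$, then $b\neq a-1$ by parity, and
$$\langle f_a-f_{a-1},f_b-f_a\rangle=(t_a-t_{a-1})(t_b-t_a)-1=0.\qquad\square$$

For three or four sets, we use the nonlinear term $g_as(\mu)$.

**Lemma 4.5.** *For $I_1=\{1,2\}$ and $I_2=\{2\}$, there is a template of angle $\arctan(5-\sqrt2)$.*

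*Proof.* Take $(\eta_1,\eta_2)=(1,1+\mathrm i)$, $(g_1,g_2)=(1,\sqrt2)$, $f_1=(1,0)$ and $f_2=(1,1)$. Then $\sum_a(\sigma_{aa}+\tau_{aa})=5-\sqrt2+\mathrm i$, which gives (T1). Condition (T2) holds because $\sigma_{11},\sigma_{22}\ge0$ and
$$|\sigma_{11}+\tau_{11}-\tau_{12}|=|1+\mathrm i|=\sigma_{12}.$$
Condition (T3) is immediate. $\square$

*Proof of Theorem 1.3.* For $n\ge5$, apply Proposition 4.3 to the template of Lemma 4.4 with $m=n-1$. Then $D_a=D_{2m-a}$, so setting $M_i:=D_{i-1}$ gives $S=T$.

For $n\in\{3,4\}$, use Lemma 4.5. Set $M_1:=D_0$, $M_2:=D_1$ and $M_i:=D_2$ for $i\ge3$. Since $D_2\subseteq D_1$, the sweep $S$ differs from $T$ only by steps of length zero. A scheme for $S$ is therefore a scheme for $T$.

In both cases $\alpha=\alpha_n$. Take
$$N:=\lfloor(\kappa/\kappa_0)^{2/(1+\alpha_n)}\rfloor\ge\tfrac12(\kappa/\kappa_0)^{2/(1+\alpha_n)}.$$
Parts (b) and (c) of the proposition then give the theorem. $\square$

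**Remark 4.6 (Other orders).** Theorem 1.3, with $\alpha_3$ in place of $\alpha_n$, holds for every sweep over $n\ge3$ sets which visits $M_1$ exactly at its two ends. Assign $D_0$ to $M_1$, $D_1$ to the second set visited, and $D_2$ to all other sets. Thus no rearrangement or repetition of the intermediate projections recovers Theorem 1.2.

**Remark 4.7 (Polytopes).** Fix a horizon $k_0$. Restrict $\Delta$ to sequences supported in $\{0,\dots,k_0\}$, and shrink $D_0=y_0(\Delta),D_1,\dots,D_L$ accordingly. Steps 3 and 4 are unchanged. The smaller sets contain every projection computed in the first $k_0$ sweeps, so the lower bound persists for $k\le k_0$. These sets are finite dimensional. For $n\ge5$ they are polytopes, because $g=0$.

## 5. Acceleration without Symmetry

We now prove Theorem 1.4. The argument uses a multiplier of Zames–Falb type [17], a technique applied to optimisation algorithms in [9]. For $p=2$, the rate is the usual one of Nesterov's method.

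Let $T$ be a sweep with $p\ge2$ factors and put $\beta:=2/p$. Define coefficients by
$$G(\zeta):=(1-\zeta)^\beta=1-\sum_{l\ge1}\gamma_l\zeta^l,\qquad(1-\zeta)^{-1-\beta}=\sum_{k\ge0}\lambda_k\zeta^k,$$
$$H(\zeta):=\frac{2^\beta\zeta+\zeta^2G(\zeta)}{1-\zeta^2}=\sum_{l\ge1}\theta_l\zeta^l.$$
The binomial series and Bernoulli's inequality give
$$\gamma_l\ge0,\qquad\lambda_k=1+\sum_{j<k}\gamma_{k-j}\lambda_j,\qquad\lambda_k=\prod_{j=1}^k\Big(1+\frac\beta j\Big)\ge(k+1)^\beta.\tag{9}$$

> **Algorithm 1.** Acceleration of a sweep with $p$ factors.
>
> **Initialisation.** Choose $x_0\in\mathcal H$.
>
> **For** $k=1,2,\dots$, compute
> $$x_k:=\frac1{1+\lambda_k}\Big(2x_0+\sum_{j<k}\lambda_j\big(\gamma_{k-j}x_j+\theta_{k-j}(T(x_j)-x_j)\big)\Big).$$

For sequences $u=(u^k)_{k\ge0}$ and $v=(v^k)_{k\ge0}$ in $\mathcal H$, write $[u,v]:=\sum_k\langle u^k,v^k\rangle$. Let $G*u$ denote the convolution of $u$ with the Taylor coefficients of $G$, and similarly for $H$.

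**Lemma 5.1.** *Let $u_1,\dots,u_p$ be finitely supported sequences in $\mathcal H$, and let $d:=\sum_iu_i$. Then*
$$\sum_{1\le j\le i\le p}[G*u_j,u_i]+[H*d,d]\ge2^{\beta-2}\Big\|\sum_kd^k\Big\|^2.$$

*Proof.* Decompose
$$H=2^{\beta-2}\frac{1+\zeta}{1-\zeta}+H_0,\qquad H_0:=\frac{\zeta^2G}{1-\zeta^2}-2^{\beta-2}\frac{1-\zeta}{1+\zeta}.$$
The first summand contributes exactly the right-hand side. The singularity of $H_0$ at $-1$ is removable, and $H_0=O(|1-\zeta|^{\beta-1})$ near $1$. Hence $H_0$ lies in the Hardy space $H^1$, and its Taylor coefficients are the Fourier coefficients of its boundary values.

Let $U_i:=\sum_ku_i^k\zeta^k$, regarded in the complexification of $\mathcal H$. On the unit circle, $(1-\zeta)/(1+\zeta)$ is purely imaginary. By Parseval's identity, the difference between the two sides is therefore the mean over the circle of $\operatorname{Re}\langle G(\zeta)AU,U\rangle$, where
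$$A_{ij}=\frac{1}{1-\zeta^2}\quad(j\le i),\qquad A_{ij}=\frac{\zeta^2}{1-\zeta^2}\quad(j>i).$$
We have $A=(I-R)^{-1}$ for the unitary map $R(U_1,\dots,U_p):=(\zeta^2U_p,U_1,\dots,U_{p-1})$.

Write $\zeta=-e^{\mathrm ip\chi}$ with $0<|\chi|<\pi/p$. Then $\arg G(\zeta)=\chi$, and $R$ has eigenvalues $e^{2\mathrm i(\chi+\pi l/p)}$ for $0\le l<p$. Since $A$ is normal and
$$\operatorname{Re}\frac{e^{\mathrm i\chi}}{1-e^{2\mathrm i(\chi+\pi l/p)}}=\frac{\sin(\pi l/p)}{2\sin(\chi+\pi l/p)}\ge0,$$
the integrand is nonnegative. $\square$

**Proposition 5.2.** *The iterates of Algorithm 1 satisfy*
$$\sum_{k\ge0}(k+1)^{2/p}\rho(x_k)\le8\,d(x_0,M)^2.$$

*Proof.* By (9), the algorithm commutes with translations, so we may assume $P_M(x_0)=0$. Fix $N\ge1$. For $k<N$, put
$$y_i^k:=\lambda_kT_i(x_k),\qquad u_i^k:=y_{i-1}^k-y_i^k,\qquad d^k:=\lambda_k(x_k-T(x_k)),$$
and extend these sequences by zero.

By (9), the point $\lambda_k^{-1}\sum_{j<k}\gamma_{k-j}\lambda_jT_i(x_j)$ is a convex combination of $0$ and the points $T_i(x_j)$. It therefore belongs to $C_i$, and (1) gives $[G*y_i,u_i]\ge0$. Since $y_i=y_0-\sum_{j\le i}u_j$, summing over $i$ yields
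$$[G*y_0,d]\ge\sum_{j\le i}[G*u_j,u_i].$$
For $k<N$, the recursion in Algorithm 1 reads $(G*y_0)^k=2x_0-x_k-(H*d)^k$. With $v:=\sum_kd^k$, Lemma 5.1 now gives
$$\sum_{k<N}\langle x_k,d^k\rangle\le2\langle x_0,v\rangle-2^{\beta-2}\|v\|^2\le4\|x_0\|^2.$$
By Proposition 2.1(a), $\langle x_k,d^k\rangle\ge\lambda_k\rho(x_k)/2$. Apply (9) and let $N\to\infty$. $\square$

*Proof of Theorem 1.4.* After $N$ sweeps, select the iterate $\bar x\in\{x_0,\dots,x_{N-1}\}$ with the least value of $\rho$, which is known from the step lengths. Since $\sum_{k<N}(k+1)^\beta\ge N^{1+\beta}/2$, Propositions 2.1(b) and 5.2 give
$$d(\bar x,M)^2\le p\kappa^2\rho(\bar x)\le16p\kappa^2N^{-1-2/p}d(x_0,M)^2.$$
For the stated value of $N$, this is at most $d(x_0,M)^2/4$. The procedure can then be restarted at $\bar x$. $\square$

## 6. Comparison of Exponents

*Proof of Corollary 1.5.* By Theorem 1.3, and Theorem 1.4 with $p=2n-1$, the best exponent for $S$ lies between $2/(1+\alpha_n)$ and $2-4/(2n+1)$. This gives the first assertion.

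For $Q$, Theorem 1.4 gives the exponent $2/(1+2/n)$. It remains to check that $\alpha_n<2/n$ for $n\ge8$. For such $n$,
$$\sqrt2\sin\frac{\pi}{2n-4}\le\frac{\pi}{\sqrt2\,(n-2)}<0.95\,\frac\pi n<\frac\pi n\Big(1-\frac{\pi^2}{6n^2}\Big)\le\sin\frac\pi n,$$
which is the required inequality. $\square$

Table 1 evaluates these bounds. Without acceleration, the standard bound has exponent $2$.

**Table 1.** Exponents of $\kappa$ in the number of sweeps per digit, to three decimal places.

| $n$ | $S$, affine (upper bound) | $S$, convex (lower bound) | $S$, convex (upper bound) | $Q$, convex (upper bound) |
|---:|---:|---:|---:|---:|
| 3 | 1 | 1.095 | 1.429 | 1.200 |
| 5 | 1 | 1.333 | 1.636 | 1.429 |
| 8 | 1 | 1.615 | 1.765 | 1.600 |
| 20 | 1 | 1.854 | 1.902 | 1.818 |
| 100 | 1 | 1.972 | 1.980 | 1.961 |

We have not determined the exact exponent for the symmetric sweep, nor whether symmetrisation is already harmful for $3\le n\le7$. The lower bound is proved only for deterministic schemes.
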